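# Frequency learning in a forced oscillator at arbitrary teacher strength

Claude

*Autonomous unpublished manuscript*

### Abstract

In Nishii's learning rule, and in the adaptive frequency oscillators that share its form, a phase oscillator receives a teacher signal through a phase sensitivity function and moves its intrinsic frequency toward its current frequency. Without averaging of the input, convergence from an unlocked state has been analyzed for very weak and very strong teachers. We treat all strengths. Let the sensitivity be sinusoidal, and let the teacher be bounded and persistent, with spectrum in a band of positive frequencies. We prove that sufficiently slow learning carries every initial frequency above a given positive cutoff into a given neighborhood of the band. If the teacher is also sinusoidal, one learning rate serves for all strengths. In that case, at a rate that may depend on the strength, almost every such initial state converges to a stable 1:1 locked solution whose mean intrinsic frequency is exactly that of the teacher. One-sided bounds hold for wider classes of sensitivities. The results rest on an inequality for rotation numbers, a finite-amplitude counterpart of the Sturm–Hurwitz theorem.

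### Key words

learning method, adaptive frequency oscillator, rotation number, frequency locking, central pattern generator

# 1 Introduction

Rhythmic movements of animals are driven by a central pattern generator (CPG), whose component oscillators must run at suitable frequencies (Grillner, 1985). An external signal can entrain an oscillator only within a limited frequency range, and the effect ends when the signal is removed. Learning the intrinsic frequency is meant to overcome both limits. The basic question is whether it succeeds when the oscillator starts far from the teacher.

Early models of adaptation in oscillators include those of Ermentrout (1991), Doya and Yoshizawa (1992), and Ermentrout and Kopell (1994). Nishii (1998) let the intrinsic frequency integrate the effect of the input on the phase. He proved convergence for interactions that depend only on phase differences, assuming locking throughout learning. He also simulated inputs of the form $P(\theta)Q(t)$, a phase sensitivity times a signal. These simulations suggested that initial locking is unnecessary, but that learning fails if the oscillator is caught at a wrong frequency ratio.

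With $P(\theta)=-\sin\theta$, this rule is the adaptive frequency phase oscillator later used in robot control and signal estimation. Righetti et al. (2006) analyzed such adaptation by a second-order expansion in the teacher strength. Righetti et al. (2021) analyzed the singular limit of large strength, and examined the intermediate range numerically. Global convergence is known for different systems, namely the averaged equation with a single tone, which is a phase-locked loop (Viterbi, 1966), and estimators built on linear filters (Hsu et al., 1999). To our knowledge, no convergence theorem covers the forced oscillator itself at intermediate strength, even for a sinusoidal teacher.

The difficulty lies in the rotation number $\rho(\omega)$, the mean frequency of the forced oscillator with fixed intrinsic frequency $\omega$. Slow learning follows the sign of $\rho(\omega)-\omega$. Each Arnold tongue gives a plateau in the graph of $\rho$, and a plateau that crosses the diagonal stops the learning. At intermediate strength the tongues are wide and displaced, and neither expansion locates them.

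In this article, we determine the sign of $\rho(\omega)-\omega$ outside the band of the teacher at every strength. Our main tool is a change of phase variable, obtained by shifting phase and time into the complex domain, after which the effect of the teacher has one sign at every instant. For a sinusoidal sensitivity it applies to all bounded, persistent, band-limited teachers, periodic or not. Other sensitivities are covered under the conditions given in Section 2. We deduce convergence for slow learning and for initial frequencies bounded away from zero. The learning of coupling weights is not treated.

# 2 Learning rule: Forcing of arbitrary strength

We measure phases in radians and lift them to the real line. One component oscillator and its learning rule are given by

$$
\dot\theta=\omega+V(\theta,t)+R(t),\qquad \dot\omega=\varepsilon\,\bigl(V(\theta,t)+R(t)\bigr), \tag{1}
$$

where $\varepsilon>0$ is the learning rate and $V$ is the effect of the teacher. The continuous function $R$ is the total effect of the other oscillators, however they are connected and however their weights change. Unless stated otherwise, $V=P(\theta)Q(t)$. The strength of the teacher is included in $Q$ and is unrestricted.

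We first consider the equation with $\omega$ held fixed,

$$
\dot\theta=\omega+V(\theta,t). \tag{2}
$$

We say that the oscillator is *accelerated* on an interval $I$ if, for each compact $J\subset I$, there are $c,C>0$ such that all solutions of eq.(2) with $\omega\in J$ satisfy

$$
\theta(t)-\theta(s)\ge(\omega+c)(t-s)-C\qquad(s\le t). \tag{3}
$$

It is *decelerated* on $I$ if instead

$$
\theta(t)-\theta(s)\le(\omega-c)(t-s)+C\qquad(s\le t). \tag{4}
$$

When $\rho(\omega)=\lim\theta(t)/t$ exists, these give $\rho(\omega)>\omega$ and $\rho(\omega)<\omega$, respectively.

The sensitivity is a real trigonometric polynomial,

$$
P=p_0+\operatorname{Re}p,\qquad p(\theta)=\sum_{n=m}^{M}p_ne^{in\theta},\qquad 1\le m\le M,\quad p_mp_M\ne0 .
$$

We call $P$ *real-rooted* if it has $2M$ real zeros per period, counted with multiplicity. Examples are $\sin\theta$, $1-\cos\theta$ and $\sin\theta+\sin2\theta$. We call $P$ *starlike* if $\operatorname{Im}(\bar p\,p')>0$ in the open upper half-plane. This holds if $\sum_{n>m}n|p_n|\le m|p_m|$, since then $|p'/p-im|<m$ there. The function $-\sin\theta$ has both properties.

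For the teacher we use the following terms, where $A,B>0$.

- $Q$ lies *above* $A$ if $Q=\operatorname{Re}q$ on the real axis, where $q$ is holomorphic in the upper half-plane, $q$ and $q'$ are continuous up to the axis, and $|q(t+iy)|+|q'(t+iy)|\le Ce^{-Ay}$.
- $Q$ lies *below* $B$ if it extends to an entire function with $|Q(t+iy)|\le Ce^{B|y|}$.
- $Q$ is *persistent* if $\int_t^{t+T_0}|Q|^2\ge c_0$ for some $T_0,c_0>0$ and all $t$.

By the standard growth estimate for band-limited functions, every bounded signal with Fourier spectrum in $A\le|\nu|\le B$ lies above $A$ and below $B$. A nonzero finite sum of sinusoids is persistent, whether or not its frequencies are commensurate.

**Theorem 1** *Let $V=P(\theta)Q(t)$ with $Q$ persistent.*

1. *If $P$ is real-rooted and $Q$ lies above $A$, the oscillator is accelerated on $(0,A/M)$.*
2. *Suppose that $p_0=0$ and that $Q$ lies below $B$. If $P$ is starlike, or if $Q$ is a real-rooted trigonometric polynomial in $\Omega t$ for some $\Omega>0$, the oscillator is decelerated on $(B/m,\infty)$.*

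*Both conclusions also hold, with $m=M=1$, for a finite sum of phase-difference inputs*

$$
V=\sum_j w_j\sin(\Omega_jt+\psi_j-\theta)\not\equiv0,\qquad A\le\Omega_j\le B. \tag{5}
$$

The intervals in Theorem 1 do not depend on the strength of the teacher. The consequence for learning is the following (all proofs are in the appendices).

**Theorem 2** *Fix $V$ and $\delta>0$. There are $\varepsilon_0,r_0,C>0$ with the following property. Consider any solution of eq.(1) such that*

$$
\omega(0)\ge\delta,\qquad \varepsilon\le\varepsilon_0,\qquad \sup|R|\le r_0/(1+\omega(0)).
$$

*For all $t\ge C(1+\omega(0)^2)/\varepsilon$, we have*

1. *$\omega(t)\ge A/M-\delta$ under the hypotheses of Theorem 1(1);*
2. *$\omega(t)\le B/m+\delta$ under the hypotheses of Theorem 1(2).*

*In particular, $A-\delta\le\omega(t)\le B+\delta$ if $P=-\sin\theta$ and $Q$ is bounded and persistent with spectrum in $A\le|\nu|\le B$. The same holds for the input (5).*

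No locking is assumed at any time, and $\varepsilon_0$ does not depend on the initial state. For example, a sinusoidal sensitivity with the teacher $K(\cos2t+\cos3t)$ does not learn the missing fundamental frequency 1 by slow learning, for any $K>0$.

**Remark 1** In his simulations, Nishii passed $V+R$ through a first-order low-pass filter before using it to change $\omega$. Theorem 2 also holds for that rule, if $\varepsilon_0$ may depend on the filter and the initial state (Appendix B).

**Remark 2** In the strong limit studied by Righetti et al. (2021), the phase advances by $\pi$ at each sign change of $Q$. In that limit, Theorem 1(1) becomes the statement that a signal with no spectrum in $(-A,A)$ changes sign with density at least $A/\pi$. This is the Sturm–Hurwitz theorem, extended to Fourier integrals by Eremenko and Novikov (2004). Two classical proofs recalled in their paper, by analytic continuation and by smoothing the signal, suggested our method. Complex shifts of a phase are also a standard tool for linear cocycles (Avila, 2015).

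# 3 Results for particular teachers

## 3.1 Learning the frequency of a sinusoid

The standard adaptive frequency oscillator has

$$
V=-K\sin\theta\cos\Omega t,\qquad K,\Omega>0. \tag{6}
$$

In this case the estimates can be made explicit and uniform in $K$.

**Theorem 3** *Let $V$ be given by eq.(6).*

1. *Let $\omega>0$ and $\Delta=|\omega-\Omega|>0$. Then $\rho(\omega)-\omega$ has the sign of $\Omega-\omega$, and*
$$
\frac{\Delta}{4}\min\Bigl\{1,\frac{2\omega}{\omega+\Omega}\Bigr\}\int_0^{K/\Delta}se^{-s}\,ds\;\le\;|\rho(\omega)-\omega|\;\le\;\min\Bigl\{\Delta,\frac{K^2}{4\Delta}e^{K/\Delta}\Bigr\}. \tag{7}
$$
2. *For each $\delta>0$ there is $\varepsilon_0>0$, depending only on $\delta$, with the following property. For every $K>0$ and every $\varepsilon\le\varepsilon_0\Omega$, each solution of eq.(1) with $R=0$ and $\omega(0)\ge\delta\Omega$ satisfies $|\omega(t)-\Omega|\le\delta\Omega$ for all large $t$.*

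For $\omega\ge\Omega/2$, both bounds in eq.(7) are within absolute constant factors of $\min\{\Delta,K^2/\Delta\}$. The estimate thus joins the quadratic drift found for weak teachers to the exponential convergence found for strong ones.

The next theorem gives exact convergence. It also admits teachers with harmonics, provided that the oscillator does not start much faster than the teacher.

**Theorem 4** *Let $P=-\sin\theta$. Let $Q\not\equiv0$ be a $C^2$ function with $Q(t+\pi/\Omega)=-Q(t)$ and $Q(t)\cos\Omega t\ge0$. There is $\delta_1>0$, and for each $\delta>0$ there are $\varepsilon_0,r_0>0$, all depending on $Q$, such that the following hold for $\varepsilon\le\varepsilon_0$.*

1. *For $R=0$, eq.(1) has an exponentially stable solution and a saddle solution on which $\theta-\Omega t$ and $\omega$ have period $\pi/\Omega$. On both, $\omega=\Omega+O(\varepsilon)$ and the mean of $\omega$ is exactly $\Omega$.*
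2. *If $\sup|R|\le r_0$ and $R(t)\to0$, every solution with $\delta\le\omega(0)\le\Omega+\delta_1$ converges to one of these two, modulo $2\pi$ in $\theta$. If $Q=K\cos\Omega t$ and $R=0$, this holds for every $\omega(0)\ge\delta$.*
3. *For $R=0$, the initial states that converge to the saddle have measure zero.*

## 3.2 Trapping at the 2:1 frequency ratio

We call $\omega_*$ a *trap* if, for all sufficiently small $\varepsilon$, eq.(1) with $R=0$ has an exponentially stable solution on which $\theta-\omega_*t$ and $\omega$ are periodic.

Nishii observed failures of learning with $P=-(\sin\theta+\sin2\theta)/2$ and a sinusoidal teacher of frequency $\Omega$. This $P$ has mean zero and has the four zeros $0,\pi,\pm2\pi/3$, so both parts of Theorem 2 apply. Hence all positive traps lie in $[\Omega/2,\Omega]$, at every strength. The following result shows that this interval cannot be shortened, and that the conditions on $P$ cannot simply be omitted.

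**Proposition 1**

1. *Let $p_0=0$ and $Q=KQ_0$, where $Q_0$ is a periodic trigonometric polynomial with mean zero, lowest frequency $A$ and highest frequency $B$. Then $A/M$ and $B/m$ are traps for all small $K>0$.*
2. *Let $P=1+\kappa\sin\theta$. For suitable small $K,\kappa>0$, the teacher $K(2\cos2t+3\cos3t)$ has the trap $1$, and the teacher $K\cos t$ has the trap $2$.*

The first teacher in part 2 meets every hypothesis of Theorem 1(1) except that $P$ is not real-rooted. The second meets every hypothesis of Theorem 1(2) except $p_0=0$.

## 3.3 Learning along a lamprey-like chain

Theorem 2 allows any network if the coupling is weak. In a chain the coupling may be strong, and only the first oscillator needs a teacher. Consider

$$
\begin{aligned}
\dot\theta_1&=\omega_1-K_1\sin\theta_1\cos\Omega t,\\
\dot\theta_i&=\omega_i-K_i\sin\theta_i\sin\theta_{i-1}\quad(i=2,\dots,N),\\
\dot\omega_i&=\varepsilon_i(\dot\theta_i-\omega_i)\quad(i=1,\dots,N).
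\end{aligned} \tag{8}
$$

**Corollary 1** *Fix arbitrary $K_i>0$ and an initial state with $0<\omega_i(0)\le\Omega$ for all $i$. Choose $\varepsilon_1,\dots,\varepsilon_N$ in succession, each sufficiently small given these data and the preceding rates. Then every oscillator converges to a solution locked 1:1 to the teacher, with mean intrinsic frequency $\Omega$.*

# 4 Discussion

Nishii's simulations suggested that initial locking is unnecessary and that the real obstacle is locking at a wrong ratio. For slow frequency learning, Theorems 2–4 make this precise. With a sinusoidal sensitivity and a sinusoidal teacher, no positive frequency other than the desired one is a trap, at any strength. For the other pairs covered by both parts of Theorem 1, a strong teacher creates no positive trap outside the range $[A/M,B/m]$ of the first-order resonances.

The theorems concern the phase equation (1). This is the exact system in an engineered adaptive phase oscillator, but it describes a neural oscillator only while the state stays near the limit cycle. We have also not determined which frequency inside the band is selected when the teacher has several components. Finally, we do not know whether Theorem 1(2) holds for every $P$ of mean zero and every persistent $Q$ below $B$.

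## Appendix A Proof of Theorem 1

**Lemma A** *Let $a,b$ be holomorphic in the upper half-plane, with $a,a',b,b'$ continuous up to the real axis. Let $a$ be $2\pi$-periodic and $b$ be persistent on the real axis. Suppose that, at height $y\ge0$,*

$$
|a|+|a'|\le Ce^{\alpha y},\qquad |b|+|b'|\le Ce^{\beta y}.
$$

*Put $V=\operatorname{Re}[a(\theta)b(t)]$ and $I=\{\omega>0:\alpha\omega+\beta<0\}$. If $\operatorname{Im}(\bar aa')<0$ throughout the open half-plane, the oscillator is accelerated on $I$. If $\operatorname{Im}(\bar aa')>0$ there, it is decelerated on $I$. The constants in eqs.(3) and (4) are uniform when $b$ is multiplied by a factor in a compact subset of $(0,\infty)$.*

*Proof.* Let $\omega$ range over a compact set $J\subset I$. For real $\theta,t$ and $y\ge0$, put

$$
G(\theta,t,y)=a(\theta+i\omega y)\,b(t+iy)=U+iH,
$$

with $U,H$ real. Then $U=V$ at $y=0$, and $|G|+|G_\theta|\le Ce^{-\gamma y}$ for some $\gamma>0$. Since $G_y=i(G_t+\omega G_\theta)$, we have

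$$
U_y=-H_t-\omega H_\theta . \tag{A.1}
$$

Given a solution $\theta(t)$ of eq.(2), define $\Theta(t,y)$ by

$$
\Theta_y=-H(\Theta,t,y),\qquad \Theta(t,0)=\theta(t).
$$

The function $H$ is bounded and $C^1$. Thus $\Theta$ exists for all $y\ge0$, and $\Theta_t$ satisfies the variational equation. Put

$$
d(t,y)=\Theta_t-\omega-U(\Theta,t,y),
$$

so that $d(t,0)=0$. Using eq.(A.1) and $\Theta_t=d+\omega+U$, we obtain

$$
d_y=-H_t-H_\theta\Theta_t-U_y+U_\theta H=-H_\theta\,d-E,
$$

where

$$
E=UH_\theta-HU_\theta=\operatorname{Im}(\bar GG_\theta)=|b(t+iy)|^2\operatorname{Im}(\bar aa')(\Theta+i\omega y). \tag{A.2}
$$

Solve this linear equation for $d$ and let $y\to\infty$. By the exponential bounds, both $\Theta$ and $\Theta_t=\omega+U+d$ converge uniformly in $t$. The limit $\varphi(t)=\Theta(t,\infty)$ therefore satisfies $|\varphi-\theta|\le C$ and

$$
\dot\varphi-\omega=-\int_0^\infty E\,\exp\Bigl(-\int_y^\infty H_\theta\,dy'\Bigr)dy, \tag{A.3}
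$$

where the integrands are evaluated along $\Theta$. The exponential is bounded below by a positive constant, and $E$ has one sign by eq.(A.2).

It remains to bound the size of the right side. For small $y$ we have $|b(t+iy)-b(t)|\le Cy$. Hence there is $y_1>0$ such that

$$
\int_t^{t+T_0}|b(s+iy)|^2ds\ge c_0/4\qquad\text{for all $t$ and all } y\in[y_1,2y_1].
$$

For these $y$ and for $\omega\in J$, periodicity and compactness give a positive lower bound for $|\operatorname{Im}(\bar aa')(\Theta+i\omega y)|$. So the integral of $|\dot\varphi-\omega|$ over each interval of length $T_0$ exceeds a fixed positive number. Since $\dot\varphi-\omega$ has one sign and $|\varphi-\theta|\le C$, we obtain eq.(3) or eq.(4). All these bounds are uniform under the stated rescaling of $b$. ∎

**Part 1.** A real-rooted $P$ is a constant multiple of $\prod_{j=1}^{2M}\sin((\theta-\theta_j)/2)$ with real $\theta_j$. Hence

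$$
\frac{P'}{P}=\frac12\sum_j\cot\frac{\theta-\theta_j}{2}
$$

has negative imaginary part in the upper half-plane. Apply Lemma A with $a=P$, $b=q$, $\alpha=M$ and $\beta=-A$. The function $q$ is persistent because $|q|\ge|Q|$.

**Part 2, starlike $P$.** Apply Lemma A with $a=p$, $b=Q$, $\alpha=-m$ and $\beta=B$. The bound on $Q'$ follows from Cauchy's estimate.

**Part 2, real-rooted $Q$.** Write $Q(t)=Q_1(\Omega t)$, where $Q_1$ is real-rooted of degree $k$ and $k\Omega\le B$. Let $\omega$ range over a compact subset of $(B/m,\infty)$. We exchange the roles of phase and time, and consider

$$
\frac{d\tau}{d\theta}=\frac1\omega-\frac{P(\theta)Q(\tau)}{\omega^2}. \tag{A.4}
$$

This is an equation of the form (2) for the phase $\Omega\tau$, with $\theta$ as time. Its intrinsic frequency is $\Omega/\omega<m/k$ and its sensitivity is $Q_1$. Its teacher $-\Omega P/\omega^2$ is persistent and lies above $m$. Part 1 and the uniformity in Lemma A give

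$$
\tau(\theta)-\tau(\theta_0)\ge(1/\omega+c)(\theta-\theta_0)-C\qquad(\theta\ge\theta_0). \tag{A.5}
$$

Now let $\theta(t)$ solve eq.(2). Choose the solution of eq.(A.4) with $\tau(\theta(s))=s$, and put $v(t)=t-\tau(\theta(t))$. Since $Q$ is Lipschitz,

$$
\dot v=1-\frac{(\omega-P(\theta)Q(\tau))(\omega+P(\theta)Q(t))}{\omega^2}=\frac{V^2}{\omega^2}+h(t)v
$$

with $h$ bounded. As $v(s)=0$, we have $v(t)\ge0$ for $t\ge s$. If $\theta(t)\ge\theta(s)$, eq.(A.5) therefore yields

$$
\theta(t)-\theta(s)\le\frac{\omega}{1+c\omega}\,(t-s+C).
$$

The same inequality is trivial if $\theta(t)<\theta(s)$. This proves eq.(4).

**The input (5).** For acceleration, take $a=-ie^{-i\theta}$ and $b=\sum_jw_je^{i(\Omega_jt+\psi_j)}$, with $\alpha=1$ and $\beta=-A$. For deceleration, take $a=ie^{i\theta}$ and $b=\sum_jw_je^{-i(\Omega_jt+\psi_j)}$, with $\alpha=-1$ and $\beta=B$. ∎

## Appendix B Proof of Theorem 2

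From eq.(1) we have the identity

$$
\omega(t)-\omega(s)=\varepsilon\Bigl[\theta(t)-\theta(s)-\int_s^t\omega\Bigr]. \tag{B.1}
$$

**Lemma B** *Let $0<\eta\le c/6$, $\varepsilon C<\eta$, $\sup|R|\le\eta$ and $\omega(s)=\omega_0$. If eq.(3) holds with constants $c,C$ at the frequency $\omega_0-2\eta$, then $\omega$ reaches $\omega_0+\eta$ before $\omega_0-\eta$, within time $4\eta/(c\varepsilon)$. If eq.(4) holds at $\omega_0+2\eta$, the same is true with the two ends exchanged.*

*Proof.* While $|\omega-\omega_0|\le\eta$, we have $\dot\theta\ge\omega_0-2\eta+V(\theta,t)$. Scalar comparison with eq.(2), followed by eqs.(3) and (B.1), gives

$$
\omega(t)-\omega_0\ge\varepsilon\bigl[(c-3\eta)(t-s)-C\bigr]>\tfrac12\varepsilon c\,(t-s)-\eta .
$$

This proves the first statement. The second follows by reversing the inequalities. ∎

**Lower bound.** Put $L=A/M$. We may assume $\delta<L/2$. Take $c,C$ from Theorem 1 for $J=[\delta/2,L-\delta/2]$, and put $\eta=\min\{c/6,\delta/4\}$. For small $\varepsilon_0$ and $r_0$, Lemma B applies at every level $\omega_0\in[\delta,L-\delta/2]$. Repeated use shows that $\omega\ge L-\delta/2$ at some time of order at most $1/\varepsilon$.

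After that time, $\omega$ cannot fall to $L-\delta/2-\eta$. If it did, Lemma B would be contradicted at the last preceding time at which $\omega=L-\delta/2$.

**Upper bound.** We first treat large fixed $\omega$ by the usual averaging corrections. Here $V$ has mean zero in $\theta$, and $V,V_t,V_{tt}$ are bounded. Let $g(t)$ be the mean of $V^2$ in $\theta$. Define $S$ and $Y$, periodic with mean zero in $\theta$, by

$$
S_\theta=V,\qquad Y_\theta=V^2-g+S_t .
$$

Along a solution of eq.(2),

$$
\frac{d}{dt}\Bigl(\frac S\omega-\frac Y{\omega^2}\Bigr)=V+\frac g\omega+O(\omega^{-2}).
$$

Persistence gives $\int_s^tg\ge c_1(t-s)-C_1$. For all large $\omega$, it follows that

$$
\theta(t)-\theta(s)\le\Bigl(\omega-\frac c\omega\Bigr)(t-s)+\frac C\omega . \tag{B.2}
$$

By Theorem 1, after changing $c$ and $C$, eq.(B.2) holds for all $\omega\ge L':=B/m+\delta/2$.

For $\omega_0\ge L'$ put $\eta=c'/\omega_0$, where $c'=\min\{c/12,\delta L'/4\}$. Then $\eta\le\delta/4$ and $\omega_0+2\eta\le2\omega_0$. Lemma B applies with the constants $c/(2\omega_0)$ and $C/\omega_0$, provided that $\varepsilon<c'/C$ and $\sup|R|\le c'/\omega_0$. We use it only at levels $\omega_0\le\max\{\omega(0),L'\}$, so the condition on $R$ holds for small $r_0$.

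Each step takes time at most $8c'/(c\varepsilon)$ and reduces $\omega^2$ by at least $c'$. Hence $\omega\le L'$ at some time of order at most $(1+\omega(0)^2)/\varepsilon$. As for the lower bound, $\omega$ stays below $L'+\delta/4$ afterwards. ∎

For Remark 1, let $\tau_0\dot{\bar V}=-\bar V+V+R$ and $\dot\omega=\varepsilon\bar V$. The bracket in eq.(B.1) then gains the bounded term $-\tau_0(\bar V(t)-\bar V(s))$. This only enlarges $C$ in Lemma B.

## Appendix C Proof of Theorem 3

**Part 1.** We evaluate eq.(A.3). Its time average is $\rho-\omega$.

For $\omega<\Omega$, take $a=-\sin\theta$ and $b=Ke^{i\Omega t}$. Then

$$
-E=\tfrac12K^2e^{-2\Omega y}\sinh2\omega y=\tfrac14K^2e^{-2\Delta y}(1-e^{-4\omega y}).
$$

For $\omega>\Omega$, take $a=ie^{i\theta}$ and $b=K\cos\Omega t$. Then $E=K^2e^{-2\omega y}|\cos\Omega(t+iy)|^2$, whose time average is $\tfrac14K^2e^{-2\Delta y}(1+e^{-4\Omega y})$.

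In both cases $|H_\theta|\le Ke^{-\Delta y}$. The exponential in eq.(A.3) thus lies between

$$
w(y)=\exp\bigl(-(K/\Delta)e^{-\Delta y}\bigr)\quad\text{and}\quad e^{K/\Delta}.
$$

The substitution $s=(K/\Delta)e^{-\Delta y}$ gives

$$
\int_0^\infty\tfrac14K^2e^{-2\Delta y}w(y)\,dy=\frac\Delta4\int_0^{K/\Delta}se^{-s}ds,
$$

which proves the lower bound for $\omega>\Omega$. For $\omega<\Omega$, both $w$ and $1-e^{-4\omega y}$ increase with $y$. Chebyshev's integral inequality for the probability measure $2\Delta e^{-2\Delta y}dy$ gives the same bound multiplied by the mean of $1-e^{-4\omega y}$. This mean is $2\omega/(\omega+\Omega)$.

The time average of $|E|$ is at most $\frac12K^2e^{-2\Delta y}$, which gives the upper bound $K^2e^{K/\Delta}/(4\Delta)$. Finally, $\rho$ is nondecreasing in $\omega$, so the signs just found force $\rho(\Omega)=\Omega$. Hence $\rho(\omega)$ lies between $\omega$ and $\Omega$, and $|\rho-\omega|\le\Delta$.

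**Part 2.** Rescale time so that $\Omega=1$, and assume $\delta<1/2$ and $\varepsilon\le1$. All constants below depend only on $\delta$. Let $\omega_0\ge\delta$ and $|\omega_0-1|\ge\delta/2$. In the range $|\omega-\omega_0|\le\delta\omega_0/5$, the quantities $\omega$, $|\omega-1|$ and $\omega+1$ are all comparable to $\omega_0$.

We shall find $\lambda\in(0,\delta/10]$ and $\varepsilon_0$ such that $\omega$, started at $\omega_0$ at any time and phase, leaves the interval $|\omega-\omega_0|<\lambda\omega_0$ in finite time through the end nearer to 1. The theorem then follows by the iteration and the last-time argument of Appendix B.

*(i) Weak teacher, $K\le k\omega_0$, with $k\le1$ to be chosen.* Put $\mu=K^2\omega/(4(\omega^2-1))$ and

$$
S=\frac K2\sum_\pm\frac{\cos(\theta\pm t)}{\omega\pm1},\qquad
Y=-\frac{K^2}{16}\sum_\pm\frac{\sin2(\theta\pm t)}{(\omega\pm1)^2}+\frac\mu2\Bigl(\sin2t-\frac{\sin2\theta}{\omega}\Bigr).
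$$

Then $S_t+\omega S_\theta=V$ and $Y_t+\omega Y_\theta=S_\theta V-\mu$. Along eq.(1), the function $\Lambda=\omega-\varepsilon S+\varepsilon Y$ satisfies

$$
\dot\Lambda=-\varepsilon\mu+\varepsilon V\,(Y_\theta+\varepsilon Y_\omega-\varepsilon S_\omega).
$$

We have $|\mu|\ge cK^2/\omega_0$, $|Y_\theta|+|Y_\omega|\le CK^2/\omega_0^2$ and $|S_\omega|\le CK/\omega_0^2$. The second term is therefore at most $C(k+\varepsilon)\varepsilon|\mu|$ in absolute value. Fix $k$ and restrict $\varepsilon$ so that $C(k+\varepsilon)\le1/2$. Then $\dot\Lambda$ has the sign of $1-\omega_0$ and is bounded away from zero. Since $|\Lambda-\omega|\le C\varepsilon\omega_0$, the exit property holds for any $\lambda\le\delta/10$ with $2C\varepsilon<\lambda$.

*(ii) Strong teacher, $K>k\omega_0$.* By eq.(7), $|\rho(\omega)-\omega|\ge c_1\omega_0$ in the range above. We claim that solutions of eq.(2) satisfy

$$
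|\theta(t)-\theta(s)-\rho\,(t-s)|\le C_1\omega_0, \tag{C.1}
$$

independently of $K$. Over a whole number of periods the left side is at most $2\pi$, as for any circle homeomorphism. It remains to bound the motion within one period, where we also use $0\le\rho\le\max\{1,\omega\}$.

The phase cannot cross a multiple of $\pi$ downward, so it decreases by at most $\pi$. On a time interval of length $\ell$ on which $\cos t$ has one sign, we have $\dot\theta\le\omega$ on every second arc $[j\pi,(j+1)\pi]$. Hence the phase increases by at most $2\omega\ell+\pi$. A period consists of at most three such intervals, which proves eq.(C.1).

Lemma B now applies with $\eta=\lambda\omega_0$, where $\lambda=\min\{c_1/6,\delta/10\}$, whenever $\varepsilon C_1<\lambda$. We use this $\lambda$ in case (i) as well. ∎

## Appendix D Proofs of Theorem 4, Proposition 1 and Corollary 1

**Continuation of a locked solution.** Put $x=\theta-\omega_*t$ and $u=\omega-\omega_*$. Suppose that $V(x+\omega_*t,t)$ has period $T$ in $t$. For $R=0$ and initial state $(x,u)$, let $f(x,u,\varepsilon)$ be the value of $x$ at time $T$, and let $g(x,u,\varepsilon)$ be the mean of $u$ over $[0,T]$. Both functions are smooth, and $g(x,u,0)=u$. With $z=u-\varepsilon x$, eq.(B.1) shows that the period map is

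$$
x\mapsto f,\qquad z\mapsto z-\varepsilon Tg. \tag{D.1}
$$

Suppose that $f_0=f(\cdot,0,0)$ has a fixed point $x_*$ with multiplier $\sigma\ne1$. The implicit function theorem solves $f=x$, $g=0$ by $(x_\varepsilon,u_\varepsilon)=(x_*,0)+O(\varepsilon)$. This gives a periodic solution on which the mean of $\omega$ is $\omega_*$. In the variables $(x,z)$, the Jacobian of the period map there is

$$
\begin{pmatrix}\sigma+O(\varepsilon)&O(1)\\ O(\varepsilon^2)&1-\varepsilon T+O(\varepsilon^2)\end{pmatrix}.
$$

Its eigenvalues are $\sigma+O(\varepsilon)$ and $1-\varepsilon T+O(\varepsilon^2)$. For small $\varepsilon$, the solution is exponentially stable if $\sigma<1$ and is a saddle if $\sigma>1$.

**Proof of Theorem 4.** Take $\Omega=\omega_*=1$ and $T=\pi$. For $u=\varepsilon=0$, the equation is $\dot x=-Q(t)\sin(x+t)$. At $x=\pm\pi/2$ its right side is $\mp Q(t)\cos t$, which points weakly inward and is not identically zero. Thus $f_0$ maps $[-\pi/2,\pi/2]$ into its interior.

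Since $e^{ix}$ satisfies a Riccati equation, $f_0$ is a lift of a Möbius map of the circle. It has a fixed point in this arc and another in the complementary arc, and it is not the identity. It is therefore hyperbolic, with one attracting fixed point $x_s$ and one repelling fixed point $x_r$ modulo $2\pi$. The continuation above proves part 1. Part 3 follows because the stable manifold of the saddle is an immersed curve.

For part 2, we first confine $u$. The teacher has mean zero and is $C^2$, so its Fourier coefficients satisfy $\sum|n||Q_n|<\infty$ and it lies above 1. By Theorem 1, the oscillator is accelerated on $(0,1)$.

Choose $\delta_1$ so that $f(\cdot,u,0)$ maps $[-\pi/2,\pi/2]$ into itself for $|u|\le2\delta_1$. For these $u$, eq.(2) has a solution with periodic $x$, and every other solution lies between two consecutive $2\pi$-translates of it. The oscillator is therefore decelerated on $(1,1+2\delta_1]$. Given $\eta_1>0$, Lemma B now shows that $|u|\le\eta_1$ eventually, if $\varepsilon_0$ and $r_0$ are small. For a sinusoidal teacher and $R=0$, Theorem 2 gives this for all $\omega(0)\ge\delta$.

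Next we confine $x$. Choose $\chi<1$ and small closed intervals $I_s,I_r$ centered at $x_s,x_r$, such that $f_0'<\chi$ on $I_s$ and $f_0'>1/\chi$ on $I_r$. Modulo $2\pi$, the map $f_0$ sends $I_s$ into its interior, and a fixed iterate sends the complement of the interior of $I_r$ into the interior of $I_s$. These inclusions persist for sequences of maps uniformly close to $f_0$.

The values $(x_n,u_n)$ at the times $n\pi$ obey eq.(D.1) up to errors that tend to zero, because $R\to0$. Hence, for small $\eta_1$ and $\varepsilon_0$, the sequence $x_n$ eventually stays in one translate of $I_s$ or in one translate of $I_r$. We take $\eta_1$ and $\varepsilon_0$ small enough that $f_x$ obeys the same bounds as $f_0'$ there.

Let $X_n,Z_n$ be the deviations of $x_n,z_n$ from the continued fixed point in that interval. The mean value theorem gives

$$
\begin{aligned}
X_{n+1}&=a_nX_n+O(|Z_n|+\varepsilon|X_n|)+o(1),\\
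Z_{n+1}&=(1-\varepsilon\pi)Z_n+O(\varepsilon^2)(|X_n|+|Z_n|)+o(1),
\end{aligned}
$$

where $|a_n|\le\chi$ in $I_s$ and $a_n\ge1/\chi$ in $I_r$. In the second case, solve the first equation for $X_n$. In either case, the finite upper limits $\bar X,\bar Z$ of $|X_n|,|Z_n|$ satisfy

$$
\bar X\le\chi\bar X+C(\bar Z+\varepsilon\bar X),\qquad \bar Z\le C\varepsilon(\bar X+\bar Z).
$$

For small $\varepsilon$, this forces $\bar X=\bar Z=0$. ∎

**Proof of Proposition 1.** By the continuation above, it suffices to find a fixed point of $f_0$ with multiplier less than 1.

In part 1, let $\omega_*$ be $A/M$ or $B/m$, and let $T$ be a common period. Then $f_0(x)=x+KT\,\Gamma(x)+O(K^2)$ in $C^1$, where $\Gamma$ is the time average of $P(x+\omega_*t)Q_0(t)$. For $\omega_*=A/M$, only the harmonic $M$ and the frequency $A$ contribute to $\Gamma$. For $\omega_*=B/m$, only $m$ and $B$ contribute. Thus $\Gamma$ is a nonzero sinusoid, and a zero of negative slope gives the required fixed point.

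In part 2, write $Q=W'$ and put $\xi=\theta-\omega_*t-W(t)$. At $\omega=\omega_*$, eq.(2) becomes

$$
\dot\xi=\kappa W'\sin(\xi+\omega_*t+W).
$$

Integration by parts shows that the time average of the right side is $-\kappa\omega_*\operatorname{Im}(\zeta e^{i\xi})$, where $\zeta$ is the average of $e^{iW+i\omega_*t}$. For $W=K(\sin2t+\sin3t)$ and $\omega_*=1$, we find $\zeta=-K^2/4+O(K^3)$. For $W=K\sin t$ and $\omega_*=2$, we find $\zeta=K^2/8+O(K^3)$. Fix $K$ so that both are nonzero, and argue as in part 1 with $\kappa$ as the small parameter. ∎

**Proof of Corollary 1.** Theorem 4 applies to the first oscillator. Suppose that oscillator $i-1$ converges to a smooth solution $(\theta^*,\omega^*)$ with $\theta^*(t+\pi/\Omega)=\theta^*(t)+\pi$ and $\omega^*>0$. At a multiple of $\pi$ we have $\dot\theta^*=\omega^*>0$, so each such multiple is crossed exactly once. After a shift of time, $Q=K_i\sin\theta^*$ therefore meets the hypotheses of Theorem 4.

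Oscillator $i$ obeys eq.(1) with this teacher and with

$$
R=-K_i\sin\theta_i\,(\sin\theta_{i-1}-\sin\theta^*),
$$

which tends to zero uniformly in $\varepsilon_i$. Take $\delta=\omega_i(0)/2$. Choose a time $t_1$, a whole number of periods after the shifted origin, beyond which $|R|\le r_0$. Since $|\dot\omega_i|\le\varepsilon_iK_i$, we have $\omega_i(t_1)\in[\delta,\Omega+\delta_1]$ for small $\varepsilon_i$. Theorem 4, applied from time $t_1$, completes the induction. ∎

## References

- Avila, A. (2015). Global theory of one-frequency Schrödinger operators. *Acta Mathematica*, 215:1–54.
- Doya, K. and Yoshizawa, S. (1992). Adaptive synchronization of neural and physical oscillators. In *Advances in Neural Information Processing Systems 4*. Morgan Kaufmann.
- Eremenko, A. and Novikov, D. (2004). Oscillation of Fourier integrals with a spectral gap. *Journal de Mathématiques Pures et Appliquées*, 83:313–365.
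- Ermentrout, G. B. (1991). An adaptive model for synchrony in the firefly *Pteroptyx malaccae*. *Journal of Mathematical Biology*, 29:571–585.
- Ermentrout, G. B. and Kopell, N. (1994). Learning of phase lags in coupled neural oscillators. *Neural Computation*, 6:225–241.
- Grillner, S. (1985). Neurobiological bases of rhythmic motor acts in vertebrates. *Science*, 228:143–149.
- Hsu, L., Ortega, R., and Damm, G. (1999). A globally convergent frequency estimator. *IEEE Transactions on Automatic Control*, 44:698–713.
- Nishii, J. (1998). A learning model for oscillatory networks. *Neural Networks*, 11:249–257.
- Righetti, L., Buchli, J., and Ijspeert, A. J. (2006). Dynamic Hebbian learning in adaptive frequency oscillators. *Physica D*, 216:269–281.
- Righetti, L., Buchli, J., and Ijspeert, A. J. (2021). Slow-fast dynamics of strongly coupled adaptive frequency oscillators. *SIAM Journal on Applied Dynamical Systems*, 20. arXiv:2108.07423.
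- Viterbi, A. J. (1966). *Principles of Coherent Communication*. McGraw-Hill.
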